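# Nearly Clean Centers for Robust Wasserstein k-center Clustering: Algorithms and Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust Wasserstein $k$-center clustering, each of $m$ probability measures may carry a $\zeta$ fraction of noise, and one seeks $k$ noise-free centers. Gonzalez's algorithm gives a 2-approximation if the centers may be as noisy as the data. We determine the worst-case cost of doing better when $k$ is part of the input.

Fix $0<\delta<1$ and allow the centers only $\delta\zeta$ noise. In exchange, let the algorithm open $\beta k$ centers and trim mass $\alpha\zeta$ from each data item. In every metric space, we approximate the radius within a factor of 26 in polynomial time, provided that $\alpha\beta>8\log m$, $\alpha\ge2$ and $\alpha\zeta\le1/2$. Conversely, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no constant factor is achievable when $\alpha\beta=o(\log m)$. This holds even for the 2-Wasserstein distance between point clouds in $\mathbb R^3$, on instances with $\zeta\le1/m$. Under the same assumption, for every fixed rational $\zeta\in(0,1)$, a constant factor in general metrics requires $\Omega(k\log m)$ centers even if 99% of each item may be trimmed.

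The algorithm rests on a dimension-free purification theorem: a bounded number of members of a cluster determine a nearly clean center for the whole cluster.

## 1 Introduction

The metric $k$-center problem asks to cover a dataset by $k$ balls of the smallest common radius, and simple algorithms approximate it within a factor of 2 [Gonzalez, 1985, Hochbaum and Shmoys, 1985]. For point clouds and other distributions, the natural metric is the Wasserstein distance, which a single stray atom can dominate. The robust Wasserstein distance of Nietert et al. [2022] repairs this by trimming. We write $\mathcal W_{a,b}(\mu,\nu)$ for the distance after mass $a$ is optimally removed from $\mu$ and mass $b$ from $\nu$.

Anonymous [2025] introduced robust Wasserstein center clustering (RWC-clustering). For a set $Q$ of $m$ measures with noise level $\zeta$, its optimal value is

$$\Delta=\inf_{|C|\le k}\ \max_{\mu\in Q}\ \min_{\nu\in C}\ \mathcal W_{\zeta,0}(\mu,\nu).$$

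The data are trimmed and the centers are not, so the centers must be clean. Theorem 4.1 of that paper shows that Gonzalez's algorithm reaches radius $2\Delta$ under $\mathcal W_{\zeta,\zeta}$, that is, with centers as noisy as the data. The paper then proposes a heuristic purification step, and names the lack of an approximation guarantee as its limitation.

This raises the question of how much noise an efficient algorithm can remove from the centers, and at what price. We require the centers to work under $\mathcal W_{\alpha\zeta,\delta\zeta}$ with $\delta<1$, and we allow $\beta k$ of them. In the worst case the price is $\alpha\beta=\Theta(\log m)$, whether one removes 1% of the noise or 99%.

**Our contributions:**

- We prove that $O(\varepsilon^{-3})$ members of a cluster determine a center that fits into every member, up to mass $\varepsilon\zeta$ and a constant factor in the radius (Theorem 3.2). The count does not depend on the metric, the support size, $m$ or $\zeta$.
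- For fixed $\delta>0$ and arbitrary $k$, we obtain radius $26\Delta$ in polynomial time when $\alpha\ge2$, $\alpha\zeta\le1/2$ and $\alpha\beta>8\log m$ (Theorem 3.3). This includes solutions with only $k$ centers. If a $\gamma$ fraction of the items may go unserved, then $O(\log(1/\gamma))$ replaces $\log m$ and a uniform sample suffices (Theorem 4.1).
- We prove a matching lower bound, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every fixed $\delta<1$, any constant radius factor requires $\alpha\beta=\Omega(\log m)$. The instances have $\zeta\le1/m$, and they lie in $\mathbb R^3$ for Wasserstein exponents $z\ge2$ (Theorem 5.1).
- Under the same assumption, we show that the barrier persists at every fixed rational noise level in general metrics (Theorem 5.2). With $O(k)$ centers and constant trimming, a constant radius factor is possible for $\delta=1$ and for no fixed $\delta<1$.

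### 1.1 Other related works

**Robust barycenters.** Wang et al. [2024] and Yang and Ding [2024] compute a single barycenter of measures with outliers. The trimmed $k$-barycenters of del Barrio et al. [2019] discard whole measures. We know of no earlier guarantee for RWC-clustering with $\delta<1$ when $k$ is part of the input. The one-sided distance resembles that of asymmetric $k$-center, whose threshold is an iterated logarithm [Panigrahy and Vishwanathan, 1998, Chuzhoy et al., 2005]. There, however, the centers are themselves clients.

**Small witness sets.** Li et al. [2002] showed that a few strings identify most positions of a closest string. Our first purification stage is a transport analogue. Measures have no common coordinates, so we use alternating paths in the style of Mendelsohn and Dulmage [1958]. The second stage uses the Pythagorean progress argument familiar from Bădoiu and Clarkson [2003]. Centers are selected by the locally greedy rule of Fisher et al. [1978].

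**Hardness tools.** Covering problems without short cycles were studied by Kumar et al. [2000], Guruswami and Sandeep [2020] and Cohen-Addad et al. [2021]. Our Lemma B.4 is a random sparsification in this line of work. Simulating a graph by finely sampled curves in $\mathbb R^3$ is an idea of Andoni et al. [2018], and we prove a version that tolerates trimming.

## 2 Preliminaries

**Notations:** Let $(\mathcal X,\mathrm{dist})$ be a metric space, let $z\ge1$ be a fixed integer, and let $0<\zeta<1$. All measures are finitely supported. We write $|\nu|$ for total mass, $\wedge$ for the pointwise minimum, and $\log$ for the binary logarithm. The algorithms receive the masses, $\zeta$ and the values $\mathrm{dist}^z$ as rational numbers, and $\mathcal L$ is the input length.

**Wasserstein distance:** A *plan from $\nu$ into $\mu$* is a measure $\pi$ on $\mathcal X^2$ whose marginals are at most $\nu$ and $\mu$. Put $\|\pi\|=(\int\mathrm{dist}^z\,d\pi)^{1/z}$. For probability measures, $W(\nu,\mu)$ is the least $\|\pi\|$ over plans of mass 1. We write

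$$\nu\preceq_{R,h}\mu$$

if some plan from $\nu$ into $\mu$ has $\|\pi\|\le R$ and $|\pi|\ge|\nu|-h$. In words, all but mass $h$ of $\nu$ fits into $\mu$ at cost $R$.

**Definition 2.1** (Robust Wasserstein distance [Nietert et al., 2022]). *For $a,b\in[0,1)$, let $\mathcal W_{a,b}(\mu,\nu)$ be the minimum of $W(\xi,\eta)$ over probability measures $\xi\le\mu/(1-a)$ and $\eta\le\nu/(1-b)$.*

This quantity is non-increasing in $a$ and in $b$.

**Robust clustering:** Put $\mathcal W_{a,b}(\mu,C)=\min_{\nu\in C}\mathcal W_{a,b}(\mu,\nu)$ and $\mathsf{cost}_{a,b}(Q,C)=\max_{\mu\in Q}\mathcal W_{a,b}(\mu,C)$. Our benchmark is always $\Delta$, the optimum with $k$ perfectly clean centers.

**Definition 2.2** (Coherent set). *A set $S\subseteq Q$ is $r$-coherent if for every $P\in S$ there is $\sigma\le P$ with $|\sigma|=1-\zeta$ and $\sigma\preceq_{r,0}\mu$ for all $\mu\in S$.*

Let $r^*$ be the least $r$ for which $Q$ splits into at most $k$ sets that are $r$-coherent. The triangle inequality through the centers of any solution gives $r^*\le2\Delta$.

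**Organization:** Section 3 gives the algorithms, Section 4 accelerates them by sampling, and Section 5 states the lower bounds. The proofs are in the appendix.

## 3 Our intuition and algorithms

**Example 3.1** (Intuition). *Take distinct points $o,x_1,\dots,x_m$, and let $\mu^i$ put mass $1-\zeta$ on $o$ and mass $\zeta/(m-1)$ on each $x_j$ with $j\ne i$. For $k=1$, the only optimal center is the point mass at $o$. Every proper subfamily has a common outlier, so a few measures cannot expose all the noise. However, each measure exposes very little of it, since $\mu^1\preceq_{0,\zeta/(m-1)}\mu^i$ for all $i$.*

This suggests a dichotomy. Either the current center nearly fits into a measure, or that measure exposes a substantial part of the remaining noise. The difficulty is that transport can match noise to signal, so trimming against a measure may delete clean atoms. Lemma B.1 shows that the dichotomy holds anyway.

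### 3.1 Algorithm

**Purification step:** For $P,\mu\in Q$, fix by a deterministic rule a cheapest plan $\pi_{P,\mu}$ of mass $1-\zeta$ from $P$ into $\mu$. Let $P_\mu$ be its first marginal. The heuristic of Anonymous [2025] selects one of these trimmed copies of $P$. We intersect several of them and then restore some of the deleted mass.

**Algorithm 1: Purification**

*Input:* $P\in Q$, sets $D_1,D_2\subseteq Q$, and parameters $r\ge0$, $0<\varepsilon\le1$.

1. Set $\underline\nu=P\wedge\bigwedge_{\mu\in D_1}P_\mu$ and $g=P-\underline\nu$.
2. Minimize $\int u^2\,dg$ over functions $u:\operatorname{supp}g\to[0,1]$ subject to
$$\int u\,dg\le\zeta,\qquad P-ug\preceq_{5r,\,\varepsilon\zeta/2}\mu\quad\text{for all }\mu\in D_2.$$

*Output:* $P-ug$, if the program is feasible.

With the plans as extra variables, Step 2 is a convex quadratic program, so it is solvable in polynomial time [Kozlov et al., 1980]. The output is at most $P$ and has mass at least $1-\zeta$.

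**Theorem 3.2** (Purification). *Let $S$ be $r$-coherent and let $P\in S$. There are $D_1,D_2\subseteq S$ with $|D_1|+|D_2|\le30/\varepsilon^3$ such that the output $\nu$ of Algorithm 1 satisfies $\nu\preceq_{5r,\varepsilon\zeta}\mu$ for every $\mu\in S$.*

**Selecting and merging:** A *candidate anchored at $P$* is an output of Algorithm 1 with $|D_1|+|D_2|\le30/\varepsilon^3$. A candidate $\nu$ *covers* $\mu$ if $\nu\preceq_{5r,\varepsilon\zeta}\mu$. Call $P,P'\in Q$ *adjacent* if $\|\pi_{P,P'}\|\le r$. Greedy covering uses too many candidates, so we merge nearby ones by intersecting them. This trades centers for trimming.

**Algorithm 2: Clustering**

*Input:* $Q$, $k$, $r$, $\varepsilon$, and integers $\beta,t\ge1$.

1. Choose a maximal set $\mathcal H\subseteq Q$ of pairwise non-adjacent *hubs*. Fail if $|\mathcal H|>k$. Assign each $P\in Q$, with all candidates anchored at it, to an adjacent hub. Each hub is assigned to itself.
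2. Run $\beta t$ epochs. An epoch has $k$ slots: one for each hub, restricted to that hub's candidates, and $k-|\mathcal H|$ unrestricted slots. Fill the slots in turn, each with a permitted candidate covering the most uncovered measures. Fail if more than $2^{-\beta t}m$ measures are uncovered after the last epoch.
3. If $t=1$, output the chosen candidates, normalized, and stop.
4. Move each chosen candidate $\nu\le P$ to its hub $H$ as follows. Scale down $\pi_{H,P}$ so that its second marginal $P'$ becomes $P'\wedge\nu$, and let $\hat\nu\le H$ be the new first marginal.
5. If $n_H$ candidates were chosen at $H$, counted with multiplicity, split them into $\lfloor n_H/t\rfloor$ groups of size at most $2t-1$. Output the normalization of $\bigwedge\hat\nu$ for each group.

**Theorem 3.3** (Approximation). *Let $0<\delta\le1$ and let $\beta,t\ge1$ be integers. Put $a=(1+\delta)\zeta$ if $t=1$, and $a=4t\zeta$ otherwise. Assume $a<1$, and put $\varepsilon=\delta(1-a)$. In deterministic time $m^{O(\varepsilon^{-3})}\mathrm{poly}(\mathcal L,\beta,t)$, one can find a set $C$ of at most $\beta k$ centers such that*

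$$\mathcal W_{a,\delta\zeta}(\mu,C)\le\frac{13\,\Delta}{(1-a)^{1/z}}\tag{1}$$

*for all but at most $2^{-\beta t}m$ measures $\mu\in Q$. Each center is supported within the support of one input measure.*

*In particular, if $\alpha\ge2$, $\alpha\zeta\le1/2$ and $\alpha\beta>8\log m$, then $\beta k$ centers with $\mathsf{cost}_{\alpha\zeta,\delta\zeta}(Q,C)\le26\Delta$ can be found in polynomial time for every fixed $\delta$.*

When each point cloud has boundedly many outliers, the centers can be made perfectly clean.

**Corollary 3.4.** *Suppose that every input measure is uniform on $n$ points and that $\zeta=s/n$ for an integer $s$. If $a=14st\zeta<1$ and $\beta t>\log m$, then at most $\beta k$ centers with $\mathsf{cost}_{a,0}(Q,C)\le24\Delta/(1-a)^{1/z}$ can be found in time $m^{O(s)}\mathrm{poly}(\mathcal L,\beta,t)$.*

## 4 Acceleration

The size bound for the coreset of Anonymous [2025] is exponential in the doubling dimension. If a small fraction of the items may go unserved, no dimension assumption is needed, because each of our centers is determined by few input measures.

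**Theorem 4.1** (Sampling). *In the setting of Theorem 3.3, let $\beta t\le\log m$ and $\gamma=2^{1-\beta t}$. Run the algorithm on a uniform sample of*

$$O\!\left(\gamma^{-1}\log(2/\gamma)\cdot k\,\varepsilon^{-3}\log\mathcal L\right)$$

*measures, drawn with replacement. With probability at least $0.99$, its output satisfies (1) for all but $\gamma m$ measures of $Q$.*

## 5 Hardness

Both theorems below concern gap problems. An approximation algorithm would solve them, since the cost of its output can be evaluated to any precision.

**Theorem 5.1** (The trade-off is optimal). *Fix $0\le\delta<1$ and $\lambda\ge1$. There is $c>0$ such that, given $Q,k,\zeta$ and a radius $r_0$, it is NP-hard under randomized reductions to distinguish the following cases.*

- *YES: $\Delta\le r_0$.*
- *NO: whenever $\alpha,\beta\ge1$ and $\alpha\beta\le c\log m$, every set $C$ of at most $\beta k$ centers has $\mathsf{cost}_{\alpha\zeta,\delta\zeta}(Q,C)>\lambda r_0$.*

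*The instances consist of uniform point clouds of equal size and have $\zeta\le1/m$. They lie in Euclidean $\mathbb R^3$ if $z\ge2$, and in a finite metric space if $z=1$.*

**Theorem 5.2** (Fixed noise level). *Fix a rational $\zeta\in(0,1)$, and fix $0\le b<\zeta$ and $\lambda\ge1$. There is $c>0$ such that, for uniform point clouds in a finite metric space, it is NP-hard under randomized reductions to distinguish the following cases.*

- *YES: $\Delta\le1$.*
- *NO: whenever $\beta\ge1$, $0\le a<1$ and $\beta\log\frac2{1-a}\le c\log m$, every set $C$ of at most $\beta k$ centers has $\mathsf{cost}_{a,b}(Q,C)>\lambda$.*

Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and fix rational $0<b<\zeta<a<1$. By Theorems 3.3 and 5.2, a constant-factor approximation under $\mathcal W_{a,b}$ needs $\Theta(k\log m)$ centers. With only $k$ centers, it does not even suffice to trim all but mass $2m^{-c}$ from each item. At $b=\zeta$, by contrast, $k$ centers give factor 2.

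**Remark 5.3** (Partial coverage). *The dependence on $\gamma$ in Theorem 3.3 is also optimal. Suppose that for a fixed $\gamma\le1/2$, an algorithm with parameters $\alpha,\beta$ serves all but a $\gamma$ fraction of the items within radius $\lambda\Delta$. Rerun it on the unserved items, whose optimum is no larger. After $O(\log m/\log(1/\gamma))$ runs, every item is served. So Theorem 5.1 gives $\alpha\beta=\Omega(\log(1/\gamma))$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

## 6 Conclusion and future work

For arbitrary $k$ and a sufficiently large constant radius factor, nearly clean centers cost a logarithmic factor in the worst case, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. This cost can be paid in centers or, when $\zeta$ is small enough, in trimming. We leave open whether $\log m$ can be replaced by $\log k$ in Theorem 3.3, and what the price is for the $k$-means objective.

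## References

A. Andoni, A. Naor, and O. Neiman. Snowflake universality of Wasserstein spaces. *Annales scientifiques de l'ENS*, 51, 2018. arXiv:1509.08677.

Anonymous. Robust Wasserstein k-center clustering: Algorithms and acceleration. Submitted to NeurIPS, 2025.

M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric k-center is log* n-hard to approximate. *Journal of the ACM*, 52, 2005.

V. Cohen-Addad, Karthik C. S., and E. Lee. On approximability of clustering problems without candidate centers. In *SODA*, 2021.

E. del Barrio, J. A. Cuesta-Albertos, C. Matrán, and A. Mayo-Íscar. Robust clustering tools based on optimal transportation. *Statistics and Computing*, 29, 2019.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Studies*, 8, 1978.

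T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

V. Guruswami and S. Sandeep. Approximate hypergraph vertex cover and generalized Tuza's conjecture. arXiv:2008.07344, 2020.

D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the k-center problem. *Mathematics of Operations Research*, 10, 1985.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

V. S. Anil Kumar, S. Arya, and H. Ramesh. Hardness of set cover with intersection 1. In *ICALP*, 2000.

M. Li, B. Ma, and L. Wang. On the closest string and substring problems. *Journal of the ACM*, 49, 2002.

N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10, 1958.

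S. Nietert, Z. Goldfeld, and R. Cummings. Outlier-robust optimal transport: Duality, structure, and statistical analysis. In *AISTATS*, 2022.

R. Panigrahy and S. Vishwanathan. An O(log* n) approximation algorithm for the asymmetric p-center problem. *Journal of Algorithms*, 27, 1998.

R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

X. Wang, J. Huang, Q. Yang, and J. Zhang. On robust Wasserstein barycenter: The model and algorithm. In *SDM*, 2024.

Q. Yang and H. Ding. Approximate algorithms for k-sparse Wasserstein barycenter with outliers. arXiv:2404.13401, 2024.

**Limitations:** Outside Corollary 3.4, the algorithm needs $\delta>0$, and the exponent of its running time grows as $\delta$ decreases. The lower bounds concern constant radius factors. We do not prove hardness in $\mathbb R^3$ for fixed $\zeta$.

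## A Other preliminaries

On fixed finite supports, the relation $\preceq_{R,h}$ is closed under limits, by compactness of the set of plans.

**Lemma A.1.**

1. *If $|(\tilde\nu-\nu)_+|\le h$, then $\tilde\nu\preceq_{0,h}\nu$.*
2. *If $\nu\preceq_{R,h}\mu$ and $\mu\preceq_{R',h'}\xi$, then $\nu\preceq_{R+R',h+h'}\xi$.*
3. *Let $|\mu|=1$, $|\nu|\ge1-s$ and $s+h<1$. If $\nu\preceq_{R,h}\mu$, then*
$$\mathcal W_{s+h,\;h/(1-s)}(\mu,\nu/|\nu|)\le R/(1-s-h)^{1/z}.$$

*Proof.* For (1), leave $\tilde\nu\wedge\nu$ in place.

For (2), let $\mu_1,\mu_2\le\mu$ be the marginals of the two plans on the side of $\mu$. Scale both plans down so that these marginals become $\mu_1\wedge\mu_2$, whose mass is at least $|\mu_1|-h'\ge|\nu|-h-h'$. Glue the plans and apply Minkowski's inequality.

For (3), normalize the plan $\pi$, using $|\pi|\ge1-s-h$ and $|\pi|/|\nu|\ge1-h/(1-s)$. ∎

We use the following form of the hardness of set cover.

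**Theorem A.2** (Raz and Safra [1997]; see also Dinur and Steurer [2014]). *There is $c_0>0$ for which the following is NP-hard. Given a set system with $N$ sets and elements in total, and an integer $k_0$, distinguish whether it has a cover of size $k_0$ or no cover of size at most $c_0k_0\log N$.*

## B Omitted proofs and details

### B.1 Analysis of purification (Theorem 3.2)

Fix $r,h>0$ and a measure $\sigma$, and put $\Lambda=(3r)^z/h$. We measure the noise in $\nu$ by the potential

$$\Psi(\nu)=\min\left\{\|\pi\|^z+\Lambda(|\nu|-|\pi|):\ \pi\text{ is a plan from }\nu\text{ into }\sigma\right\}.$$

**Lemma B.1** (Exchange). *Let $\nu^-\le\nu$, and suppose that $\sigma\preceq_{r,0}\mu$ and $\nu^-\preceq_{r,0}\mu$. Then*

$$\nu\preceq_{5r,h}\mu\qquad\text{or}\qquad\Psi(\nu^-)\le\Psi(\nu)-\Lambda h/3.$$

*Proof.* Round the masses of $\sigma,\nu^-,\nu$ down, and those of $\mu$ up, to multiples of a small unit. This preserves the hypotheses. Both conclusions are closed under limits, since $\Psi$ is $\Lambda$-Lipschitz in the masses of $\nu$ and $\sigma$. So we may assume that all masses are multiples of one unit.

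Split the measures into unit atoms. Let $V^-\subseteq V$, $Y$ and $M$ be the atoms of $\nu^-,\nu,\sigma$ and $\mu$. By integrality of bipartite matching, there are:

- a partial injection $f$ from $V$ to $Y$ attaining $\Psi(\nu)$;
- injections $\phi:Y\to M$ and $\psi:V^-\to M$ whose plans have norm at most $r$.

Consider the multigraph on $V\cup M$ formed by the two matchings $\phi\circ f$ and $\psi$. Let $A\subseteq V$ consist of the atoms whose component meets $V\setminus V^-$. Let $c_A$ be the contribution of $A$ to $\Psi(\nu)$, including the penalties for atoms on which $f$ is undefined.

**Case 1: $c_A\le(3r)^z$.** Use $\phi\circ f$ on $A$ and $\psi$ on $V\setminus A\subseteq V^-$. This is a matching, because the two maps are used on different components. The unmatched mass is at most $c_A/\Lambda\le h$. By Minkowski's inequality, the norm is at most $3r+r$ on $A$ and at most $r$ elsewhere. Hence $\nu\preceq_{5r,h}\mu$.

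**Case 2: $c_A>(3r)^z$.** A component meeting $V\setminus V^-$ is a path that starts at an atom with no $\psi$-edge. Along this path, every vertex of $M$ is entered through an edge of $\phi\circ f$. Therefore $\psi(A\cap V^-)\subseteq\phi(f(A))$.

Use $\phi^{-1}\circ\psi$ on $A\cap V^-$ and $f$ on $V\setminus A$. The first map has its image in $f(A)$, so together they form a partial injection from $V^-$ to $Y$. It matches all of $A\cap V^-$, with norm at most $2r$ on that part. Thus

$$\Psi(\nu^-)\le\Psi(\nu)-c_A+(2r)^z\le\Psi(\nu)-(3r)^z/3.\qquad∎$$

**Lemma B.2** (Restoring mass). *If $\sigma\le P$ and $\nu\le P$, there is $\nu^+$ with $\nu\le\nu^+\le P$, $|\nu^+|\ge|\sigma|$ and $\Psi(\nu^+)\le\Psi(\nu)$.*

*Proof.* Consider the pairs $(\nu^+,\pi)$ in which $\nu\le\nu^+\le P$ and $\pi$ is a plan from $\nu^+$ into $\sigma$ with $\|\pi\|^z+\Lambda(|\nu^+|-|\pi|)\le\Psi(\nu)$. They form a nonempty compact set. Choose a pair that maximizes the mass of $\pi$ on the diagonal.

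Suppose that some point $y$ receives less than $\sigma(y)$. Then $\pi(y,y)<P(y)$. So some mass of $P$ at $y$ lies outside $\nu^+$, is unmatched, or is sent to another point. Send a little of it to $y$ instead, adding it to $\nu^+$ in the first case. The objective does not increase and the diagonal mass does, a contradiction. Hence $|\nu^+|\ge|\pi|=|\sigma|$. ∎

**Lemma B.3** (Locating the noise). *Let $S$ be $r$-coherent with $r\ge0$, and let $P\in S$ and $h>0$. There are $D_1\subseteq S$ with $|D_1|\le3\zeta/h$ and a measure $\nu^\circ$ such that*

$$P\wedge\bigwedge_{\mu\in D_1}P_\mu\le\nu^\circ\le P,\qquad|\nu^\circ|\ge1-\zeta,\qquad\nu^\circ\preceq_{5r,h}\mu\ \text{ for all }\mu\in S.$$

*Proof.* First let $r>0$, and take $\sigma$ from Definition 2.2. Since $\pi_{P,\mu}$ is a cheapest plan, $P_\mu\preceq_{r,0}\mu$ for all $\mu\in S$.

Start with $\nu=P$ and $D_1=\emptyset$, so that $\Psi(\nu)\le\Lambda\zeta$. While some $\mu\in S$ violates $\nu\preceq_{5r,h}\mu$, add it to $D_1$ and replace $\nu$ by $(\nu\wedge P_\mu)^+$. The first two displayed properties are preserved. By Lemmas B.1 and B.2, each step lowers $\Psi$ by at least $\Lambda h/3$. So there are at most $3\zeta/h$ steps.

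For $r=0$, apply this to a sequence of radii tending to 0. Pass to a subsequence on which $D_1$ is constant and $\nu^\circ$ converges. ∎

*Proof of Theorem 3.2.* Apply Lemma B.3 with $h=\varepsilon\zeta/2$. Then $|D_1|\le6/\varepsilon$ and $|g|\le6\zeta/\varepsilon$. The measure $\nu^\circ$ shows that the program in Algorithm 1 is feasible for every $D_2\subseteq S$.

Start with $D_2=\emptyset$, and let $u$ be the current minimizer. If some $\mu\in S$ violates $P-ug\preceq_{5r,2h}\mu$, add it to $D_2$ and let $u'$ be the new minimizer. Since $P-u'g\preceq_{5r,h}\mu$, Lemma A.1 gives $\int|u-u'|\,dg>h$.

The function $u$ has minimum $L^2(g)$ norm in a convex set containing $u'$. Together with Cauchy–Schwarz, this gives

$$\int u'^2\,dg-\int u^2\,dg\ \ge\ \int(u-u')^2\,dg\ >\ h^2/|g|.$$

Every feasible $u$ has $\int u^2\,dg\le\int u\,dg\le\zeta$. So the process stops after at most $\zeta|g|/h^2\le24/\varepsilon^3$ steps. ∎

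### B.2 Analysis of clustering and sampling

*Proof of Theorem 3.3.* We first show that Algorithm 2 does not fail when $r\ge r^*$. Split $Q$ into at most $k$ sets $Q_j$ that are $r$-coherent. Members of the same $Q_j$ are adjacent, so the hubs lie in distinct sets and $|\mathcal H|\le k$.

Give each set containing a hub the slot of that hub, and give the other sets distinct unrestricted slots. By Theorem 3.2, the slot of $Q_j$ permits a candidate covering all of $Q_j$. Let $U$ be the set of measures still uncovered at the end of an epoch. The greedy choice in the slot of $Q_j$ covered at least $|U\cap Q_j|$ new measures. So the epoch covered at least $|U|$ new measures, and the number of uncovered measures at least halved.

Next, consider any run that does not fail. If $t\ge2$, each $\hat\nu$ has mass $|P'\wedge\nu|\ge1-2\zeta$ and satisfies $\hat\nu\preceq_{r,0}\nu$. Step 5 is possible because $n_H\ge\beta t\ge t$, and it forms at most $\sum_Hn_H/t=\beta k$ groups. The intersection $\bar\nu$ of a group has mass at least $1-(4t-2)\zeta$. By Lemma A.1, $\bar\nu\preceq_{6r,\varepsilon\zeta}\mu$ for every $\mu$ covered by a member of the group. If $t=1$, the $\beta k$ candidates satisfy this relation themselves and have mass at least $1-\zeta$. In both cases, Lemma A.1(3) gives

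$$\mathcal W_{a,\delta\zeta}(\mu,C)\le6r/(1-a)^{1/z}\quad\text{for every covered }\mu.\tag{2}$$

It remains to choose $r$. The number $(r^*)^z$ is the value of a linear program of polynomial size, so it is zero or lies between $2^{-\mathrm{poly}(\mathcal L)}$ and $2^{\mathrm{poly}(\mathcal L)}$. Try $r=0$, and then the powers of $13/12$ in the corresponding range, in increasing order. The first success has $r\le\frac{13}{12}r^*\le\frac{13}6\Delta$, which gives (1). Each run computes $m^{O(\varepsilon^{-3})}$ candidates.

For the last assertion, take $t=\max\{1,\lfloor\alpha/4\rfloor\}\ge\alpha/8$. Then $a\le\alpha\zeta\le1/2$ and $2^{-\beta t}m<1$. Neither $t$ nor $\beta$ needs to exceed $\lfloor\log m\rfloor+1$. ∎

*Proof of Corollary 3.4.* By integrality of minimum-cost flow, we may choose each $P_\mu$ with masses in $\frac1n\mathbb Z$. Apply Lemma B.3 with $h=1/(2n)$. Then $|D_1|\le6s$, and the intersection $\underline\nu$ has masses in $\frac1n\mathbb Z$ and total mass at least $1-6s\zeta$. Moreover, $\underline\nu\preceq_{5r,h}\mu$ for all $\mu\in S$.

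A plan witnessing this relation is a convex combination of matchings of unit atoms. The matchings that miss an atom of $\underline\nu$ have total weight at most $1/2$. So some matching saturates $\underline\nu$ and has norm at most $2^{1/z}\cdot5r\le10r$.

Run Algorithm 2, skipping Step 3, with these intersections as candidates and $\preceq_{10r,0}$ as the covering relation. A group loses mass at most $(2t-1)(6s+1)\zeta\le a$. The radius before normalization is at most $11r\le24\Delta$. ∎

*Proof of Theorem 4.1.* Subsets of coherent sets are coherent, so $r^*$ does not increase on the sample. Use the grid of radii determined by the full input. An output is specified by $r$ and, for each of the $\beta tk$ chosen candidates, by its anchor, the sets $D_1,D_2$, its hub and its group. So there are $\exp(O(\beta tk\varepsilon^{-3}\log\mathcal L))$ possible outputs.

Fix one for which the inequality in (2) fails on more than $\gamma m$ measures of $Q$. By the Chernoff bound, it fails on at most a $\gamma/2$ fraction of $N$ samples with probability at most $e^{-\gamma N/8}$. The actual output fails on at most that fraction of the sample, so a union bound finishes the proof. ∎

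### B.3 Set systems of large girth

The *incidence graph* $G$ of a set system joins each element to the sets containing it. We assume that every element lies in some set and that the instances are sufficiently large.

**Lemma B.4.** *For every fixed integer $g\ge4$ there is $c_1>0$ for which the following is NP-hard under randomized reductions. Given a system with $m$ elements, at most $m$ sets and an incidence graph of girth greater than $g$, distinguish whether it has a cover of size $k$ or no cover of size at most $c_1k\log m$.*

*Proof.* Start from Theorem A.2. Put $M=10g^2(64N^3)^g$ and $k=k_0M$, and make $M$ copies of each set. Generate $64N^2M$ new elements independently. To generate one, choose an old element $e$ uniformly, and put the new element into an independent uniformly random copy of each set containing $e$. Finally, delete all new elements lying on cycles of length at most $g$.

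A new element lies in two given copies with probability at most $M^{-2}$. So the expected number of cycles of length $2j$ is at most

$$(64N^2M\cdot NM\cdot M^{-2})^j=(64N^3)^j.$$

By Markov's inequality, at most $M$ elements are deleted with probability at least $0.9$. In that case the elements outnumber the sets.

In the YES case, all copies of the sets in a cover form a cover of size $k$.

In the NO case, fix a family of at most $\frac12c_0k\log N$ copies, and let $p_S$ be the fraction of the copies of $S$ that it contains. Pick each old set $S$ independently with probability $p_S$. With probability at least $1/2$, at most $c_0k_0\log N$ sets are picked, so some old element is missed. Hence

$$\sum_e\prod_{S\ni e}(1-p_S)\ge\tfrac12.$$

The family therefore misses each new element independently with probability at least $1/(2N)$. By the Chernoff bound, it misses at least $16NM$ of them, except with probability $e^{-4NM}$. There are at most $2^{NM}$ families, so with high probability each one still misses an element after $M$ deletions. Finally, $\log m=O(g\log N)$. ∎

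Let $G$ have girth greater than $2\rho+2R$, for positive integers $\rho$ and $R$. Let $U$ be a set of elements within distance $\rho$ of an element $e_0$, and root the breadth-first tree at $e_0$. A *$t$-fan* consists of $t$ elements of $U$ at the same positive depth with distinct parents.

**Lemma B.5.**

1. *If $U$ contains no $t$-fan, then $\rho t$ sets cover $U$.*
2. *Every path of length at most $2R$ between two members of a fan passes through the parents and grandparents of both.*

*Proof.* For (1), take one set containing $e_0$ and the parents of the other elements of $U$. There are fewer than $t$ parents at each of at most $\rho/2$ depths.

For (2), the tree path has this property and has length at most $2\rho$. A different path of length at most $2R$ would create a cycle of length at most $2\rho+2R$. ∎

Both reductions use a disjoint union of *layers*, each a copy of $G$ with some vertices deleted. Write $F_v$ for the set of copies of a vertex $v$. In each case we show that the elements served by one center can be covered by few sets.

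### B.4 Fixed noise level (Theorem 5.2)

*Proof.* Put $\theta=(\zeta-b)/4$, $R=\lceil\lambda/\theta\rceil$ and $\rho=2R$. Take $G$ from Lemma B.4 with $g=2\rho+2R$.

**Construction.** Fix an integer $q$ with $\zeta q$ integral, and form $m^3$ blocks of $q$ layers. Independently for each set $S$ and each block, delete $S$ from $\zeta q$ uniformly chosen layers of that block. Give the resulting graph its path metric, truncated at $2R+1$. The input measures $\mu_e$ are uniform on $F_e$, one for each element $e$.

Given a family of $t$ sets, call a layer *bad* if it contains more than $(1-\zeta+\theta)t$ of them. By Hoeffding's inequality, a fixed layer is bad with probability at most $e^{-2\theta^2t}$. Apply Hoeffding's inequality again across the blocks. With probability at least $1-2^me^{-2m}$, for every $t$ and every family of $t$ sets, the fraction of bad layers is at most

$$e^{-2\theta^2t}+1/m.\tag{3}$$

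**YES case.** For each $S$ in the cover, open the uniform measure on $F_S$. If $e\in S$, trim the copies of $e$ in layers without $S$, and move the others along one edge. This gives $\Delta\le1$.

**NO case.** Fix a center $\nu$, and let $U=\{e:\mathcal W_{a,b}(\mu_e,\nu)\le\lambda\}$. For $e\in U$, let $\xi_e,\eta_e$ attain the minimum in Definition 2.1. By Markov's inequality, their optimal coupling moves mass at most $\theta$ farther than $R$. So the $R$-neighborhood of $F_e$ has $\nu$-mass at least $(1-b)(1-\theta)$.

These neighborhoods are disjoint for elements more than $2R$ apart in $G$. Hence $U$ splits into $O(1)$ parts, each within distance $\rho$ of one element.

Put $t=\lceil\theta^{-2}\ln\frac2{\theta(1-a)}\rceil\ge1/\theta$. Suppose that some part contains a $t$-fan $e_1,\dots,e_t$, and define bad layers with respect to its $t$ parents. Taking $c\le1/2$ ensures $1-a\ge2m^{-1/2}$, so (3) is at most $\theta(1-a)$. Thus each $\xi_{e_i}$ has mass at most $\theta$ in bad layers.

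Let $T_i$ be the set of points within distance $R$ of a copy of $e_i$ in a layer that is not bad. Then

$$\nu(T_i)\ge(1-b)\,\eta_{e_i}(T_i)\ge(1-b)(1-2\theta)\ge1-b-2\theta.$$

If a point lies in several of the $T_i$, the corresponding copies are pairwise within distance $2R$. They therefore lie in one layer, which is not bad and which contains all their parents by Lemma B.5(2). So no point lies in more than $(1-\zeta+\theta)t$ of the $T_i$. Summing over $i$ gives $1-b-2\theta\le1-\zeta+\theta$, contradicting $\zeta-b=4\theta$.

By Lemma B.5(1), $U$ is covered by $O(\log\frac2{1-a})$ sets. So $\beta k$ centers of cost at most $\lambda$ would give a cover of size $O(ck\log m)$. This is impossible for small $c$. ∎

### B.5 The optimal trade-off (Theorem 5.1)

**Lemma B.6** (Drawing a graph). *Given a bipartite graph $\Gamma$ and an integer $Y\ge1$, one can construct, in time polynomial in $|\Gamma|$ and $Y$, a finite metric space $X\supseteq V(\Gamma)$ and a number $\kappa>0$ with the following properties.*

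1. *The ends of each edge are joined by a chain of points of $X$ whose steps satisfy $\sum\mathrm{dist}^z\le3^{z+1}/\kappa$. The interiors of the chains are disjoint and avoid $V(\Gamma)$.*
2. *There is a linear rule for extending functions from $V(\Gamma)$ to $X$ that takes convex combinations of their values. If $\varphi:V(\Gamma)\to[0,Y]$ changes by at most 1 along each edge, its extension satisfies $|\varphi(p)-\varphi(p')|\le\kappa\,\mathrm{dist}(p,p')^z$ on $X$.*

*If $z\ge2$, then $X$ is a set of rational points in Euclidean $\mathbb R^3$.*

*Proof.* For $z=1$, take $X=V(\Gamma)$ with the path metric truncated at $Y$, and $\kappa=1$.

For $z\ge2$, put $H=|V(\Gamma)|$, $L=Y(6H)^z$ and $\kappa=3L^{z-1}/H^z$. Number the vertices on each side by distinct integers in $[1,H]$. Place left vertex $i$ at $(i,0,0)$ and right vertex $j$ at $(0,j,H)$. The chain of the edge $ij$ consists of the points

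$$p(i,j,s)=((1-s)i,\ sj,\ sH),\qquad s\in\{0,1/L,\dots,1\}.$$

An interior point determines $s$, $i$ and $j$. Each of the $L$ steps has length at most $\sqrt3H/L$, which proves (1).

Extend $\varphi$ so that it is constant on the first and last thirds of each segment and linear on the middle third. Let $p=p(i,j,s)$ and $p'=p(i',j',s')$. If $\|p-p'\|\ge1/6$, then (2) holds because $\kappa6^{-z}\ge Y$.

Otherwise $|s-s'|<1/(6H)$. If $\min(s,s')\le2/3$, the first coordinates differ by more than $|i-i'|/3-1/6$, so $i=i'$. Likewise, if $\max(s,s')\ge1/3$, then $j=j'$. So the two values of $\varphi$ are equal if $s,s'<1/3$ or $s,s'>2/3$. In the remaining case, the points lie on one chain, and

$$|\varphi(p)-\varphi(p')|\le3|s-s'|\le3L^{z-1}|s-s'|^z\le\kappa\|p-p'\|^z.\qquad∎$$

*Proof of Theorem 5.1.* Put $\theta=(1-\delta)/4$ and fix a prime $q\ge1/\theta$. Define the constants

$$K=(2\lambda)^z3^{z+1}q,\qquad\rho=\lceil4K\rceil+1,\qquad R=\lceil K/\theta\rceil.$$

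Take $G$ from Lemma B.4 with $g=2\rho+2R$.

**Construction.** Let $\ell=q^d$ be the least power of $q$ that is at least $m$. Give the elements distinct vectors $x_e\in\mathbb F_q^d$, and put

$$O_e=\{(y,\langle x_e,y\rangle):y\in\mathbb F_q^d\}\subseteq\mathbb F_q^{d+1}.$$

Then $|O_e|=\ell$, and $|O_e\cap O_{e'}|=\ell/q\le\theta\ell$ for $e\ne e'$. The bipartite graph $\Gamma$ has two kinds of layers.

- There are $q\ell$ *long layers*, indexed by $\mathbb F_q^{d+1}$. Each element $e$ is deleted from the layers indexed by $O_e$, and every remaining edge is replaced by a path of length $m$.
- There are $m\ell$ *short layers*, each an unchanged copy of $G$.

Apply Lemma B.6 with $Y=(R+\rho)m$. Let $\mu_e$ be uniform on $X\setminus F_e$, so that an element is encoded by holes in a common background. All these clouds have the same size $n\ge m\ell$. Put

$$\zeta=\frac\ell n\le\frac1m,\qquad r_0^z=\frac{3^{z+1}q\ell m}{\kappa(n-\ell)}.$$

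**YES case.** For each $S$ in the cover, open the uniform measure on $X\setminus F_S$, which has $n-\ell$ points. Let $e\in S$. Trim from $\mu_e$ the $\ell$ copies of $S$ in the layers indexed by $O_e$. In every other layer, shift the atoms one step along the chains leading from $S$ to $e$, which moves the hole from $e$ to $S$. This uses $(q-1)\ell m+m\ell=q\ell m$ edges of $\Gamma$. By Lemma B.6(1), $\Delta\le r_0$.

**NO case.** Moving each atom of a center to a nearest point of $X$ at most doubles its distance to every point of $X$. So it suffices to fix a center $\nu$ supported on $X$, put

$$U=\{e:\mathcal W_{\alpha\zeta,\delta\zeta}(\mu_e,\nu)\le2\lambda r_0\},$$

and show that $O(\alpha)$ sets cover $U$. Indeed, $\beta k$ centers of cost at most $\lambda r_0$ would then give a cover of size $O(ck\log m)$, which is impossible for small $c$.

*Step 1: a test inequality.* Write $1_A$ for the counting measure on $A$. Put $n'=n-\alpha\ell$, and define the signed measure

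$$\chi=1_X-\frac{n'\nu}{1-\delta\zeta},$$

which does not depend on $e$. For $e\in U$, let $\xi_e,\eta_e$ attain the minimum in Definition 2.1. Define

$$u_e=1_{X\setminus F_e}-n'\xi_e,\qquad v_e=\frac{n'\nu}{1-\delta\zeta}-n'\eta_e.$$

Both are nonnegative, with $|u_e|=\alpha\ell$ and $|v_e|=\delta\ell\,\frac{1-\alpha\zeta}{1-\delta\zeta}\le\delta\ell$. Moreover,

$$\chi=1_{F_e}+u_e-v_e+n'(\xi_e-\eta_e).$$

Let $\varphi$ be as in Lemma B.6(2). Its integral against the last term has absolute value at most $n'\kappa(2\lambda r_0)^z\le K\ell m$. Writing $\varphi(F_e)=\sum_{p\in F_e}\varphi(p)$, we obtain for every $e\in U$

$$\varphi(F_e)-\delta\ell\|\varphi\|_\infty-K\ell m\ \le\ \int\varphi\,d\chi\ \le\ \varphi(F_e)+\alpha\ell\|\varphi\|_\infty+K\ell m.\tag{4}$$

*Step 2: $U$ lies in a small ball.* Fix $e_0\in U$, and suppose that some $e\in U$ has $d_G(e,e_0)\ge\rho$. Let $\varphi=\min\{d_G(\cdot,e_0),\rho\}$ on the short layers and $\varphi=0$ on the long layers. Then $\varphi(F_e)=\rho m\ell$ and $\varphi(F_{e_0})=0$.

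The lower bound in (4) for $e$ and the upper bound for $e_0$ give $\rho(m-\alpha-\delta)\le2Km$. Since $\alpha+\delta\le m/2$, this gives $\rho\le4K$, a contradiction. So $U$ lies within distance $\rho$ of $e_0$.

*Step 3: $U$ has no large fan.* Let $e_1,\dots,e_t$ be a fan in $U$, and let $e_i'$ be the grandparent of $e_i$. Let $N_i$ consist of the copies of $e_i$ in the long layers indexed by $O_{e_i'}\setminus O_{e_i}$, so that $|N_i|\ge(1-\theta)\ell$. These layers do not contain $e_i'$. By Lemma B.5(2), $d_\Gamma(N_i,N_j)>2Rm$ for $i\ne j$.

The functions $\varphi_i=(Rm-d_\Gamma(\cdot,N_i))_+$ therefore have disjoint supports in $V(\Gamma)$. Their sum $\varphi$ equals their maximum there, so it takes values in $[0,Rm]$ and changes by at most 1 along each edge. The lower bound in (4), applied to $e_i$ and $\varphi_i$, gives

$$\int\varphi_i\,d\chi\ \ge\ (1-\theta-\delta)Rm\ell-K\ell m\ \ge\ 2\theta Rm\ell.$$

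Since $\varphi$ vanishes on the short layers, $\varphi(F_{e_0})\le qRm\ell$. The upper bound in (4), applied to $e_0$ and $\varphi$, gives

$$\int\varphi\,d\chi\le(q+\alpha+\theta)Rm\ell.$$

The extension to $X$ is linear, so summing over $i$ gives $t\le(q+\alpha+\theta)/(2\theta)=O(\alpha)$. By Lemma B.5(1), $O(\alpha)$ sets cover $U$. ∎
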